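# Information Design in Non-atomic Routing Games with Partial Participation: A Sharp Bound on the Number of Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a non-atomic routing game on $n$ parallel links whose latencies depend on one of $s$ states. A planner sends private route recommendations to a fraction of the agents in order to minimize expected total latency. For polynomial latencies of degree $D$, Zhu and Savla showed that some optimal policy randomizes over at most $s\binom{D+n}{D+1}$ flow vectors, or *atoms*. Under full participation, Koessler, Scarsini and Tomala obtained the bound $s(n^2+1)$. We show that $s+n(n-1)$ atoms always suffice and that this number is optimal. For all $n,s\ge2$, every prior of full support and every positive participation rate, it is attained by strictly increasing latencies of degree at most three. Under full participation it is also attained by Bureau of Public Roads latencies if $s\ge2n$, and by affine latencies if $n\ge3$ and $s\ge3n$.

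## I. Introduction

A navigation service often knows more about incidents on a road network than its users do, and it can use this advantage to reduce congestion [2], [3]. It commits to a *private signaling policy*: given the state of the network, it draws a vector that specifies how many agents are advised to take each route. The policy is *obedient* if no agent gains in expectation by ignoring the advice. The *information design* problem asks for an obedient policy of least expected total latency.

A policy consists of probability measures, so this problem is infinite dimensional. Zhu and Savla [1, Theorem 1] reduced it to polynomial optimization, also when some agents receive no advice. They proved that $s\binom{D+n}{D+1}$ atoms suffice for $n$ routes, $s$ states and latencies of degree $D$. This number governs the size of the reduced problem, and they asked whether it can be tightened. For two affine links they showed that one atom per state is enough. Their simulations suggested that such *diagonal* policies might be optimal more generally.

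The closest later result is due to Koessler, Scarsini and Tomala [4, Lemma 1]. It gives $s(n^2+1)$ atoms for continuous costs when all agents participate. Wang and Anastasopoulos [5] use $n(n+1)/2$ atoms per planner in a model with competing planners and affine latencies. Policies with one atom per state are studied in [6], [7], where it is also noted that further randomization can help. We know of no earlier lower bound for routing games that grows with $n$.

In Bayesian persuasion, each side constraint costs at most one extra message [8], [9], and this is tight when the constraints can be chosen freely [10]. Our upper bound uses the same extreme point argument (see also [11]), together with the observation that non-participating agents add no independent constraint. The main work lies in the lower bounds. In a routing game, the cost and all $n(n-1)$ obedience constraints are generated by just $n$ monotone univariate functions per state, and we require their degree to be independent of $n$.

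Our approach is to fix the multipliers of the obedience constraints, and then to design latencies whose Lagrangian has many isolated minimizers. Non-negative polynomials with finitely many zeros are an established source of lower bounds for the completely positive rank [12] and for moment problems [13]. Here the polynomial must come from monotone latencies, and its zeros must also support an obedient policy.

We obtain three main results.

1. The worst-case number of atoms is exactly $s+n(n-1)$ for all $n,s\ge2$, all $D\ge3$ and every positive participation rate.
2. Under full participation, the same number is needed for latencies $\alpha_0+\alpha_Df^D$ if $D\ge2$ and $s\ge2n$, or if $D=1$, $n\ge3$ and $s\ge3n$.
3. Under full participation, affine latencies can require $s-1+\lfloor n^2/4\rfloor$ atoms as soon as $n,s\ge3$.

Section II describes the model, and Section III states these results. Section IV carries the upper bound over to non-parallel networks and public policies. Section V concludes. The longer proofs are in the Appendix.

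**Notations**: We write $[n]=\{1,\dots,n\}$ and $\mathcal P(\nu)=\{x\in\mathbb R^n_{\ge0}:\mathbf 1^Tx=\nu\}$. The standard basis vectors are $e_i$. Inequalities between vectors are entrywise. For matrices, $A\cdot B=\sum_{i,j}A_{ij}B_{ij}$ and $\|A\|=\max_{i,j}|A_{ij}|$.

## II. Problem Formulation and Preliminaries

We use the model of [1]. A unit demand is routed over $n\ge2$ parallel links. The state $\omega\in\Omega$, where $|\Omega|=s$, is drawn from a common prior $\mu_0$ of full support. Link $i$ has latency $\ell_{\omega,i}(f_i)$ at flow $f_i$, and $\ell_\omega(f)$ is the vector of latencies.

**Assumption 1.** Each $\ell_{\omega,i}$ is non-negative, non-decreasing and continuously differentiable on $[0,1]$.

An important family is
$$\ell_{\omega,i}(f_i)=\alpha_{0,\omega,i}+\alpha_{D,\omega,i}f_i^D. \tag{1}$$
It gives the affine functions for $D=1$ and the Bureau of Public Roads (BPR) functions for $D=4$.

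### A. Private Signaling Policies

A fraction $\nu\in[0,1]$ of the agents participates. A policy $\pi$ consists of probability measures $\pi_\omega$ on $\mathcal P(\nu)$. In state $\omega$, the planner draws $x\sim\pi_\omega$ and recommends link $i$ to a volume $x_i$ of agents. The other agents induce a flow $y\in\mathcal P(1-\nu)$ that does not depend on $(\omega,x)$.

Let $f=x+y$, and let $\mathbb E$ denote expectation over $(\omega,x)$. The pair $(\pi,y)$ is feasible if, for all $i,j\in[n]$,
$$\mathbb E\big[x_i\big(\ell_{\omega,i}(f_i)-\ell_{\omega,j}(f_j)\big)\big]\le0, \tag{2a}$$
$$y_i\,\mathbb E\big[\ell_{\omega,i}(f_i)-\ell_{\omega,j}(f_j)\big]\le0. \tag{2b}$$
The information design problem is
$$\min_{\pi,y}\ J(\pi,y):=\mathbb E\big[f^T\ell_\omega(f)\big]\quad\text{s.t. (2)}. \tag{3}$$
If $\bar f$ is a Wardrop flow for the expected latencies, then $x=\nu\bar f$ and $y=(1-\nu)\bar f$ are feasible. The minimum is attained, by continuity and weak compactness.

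The *atoms* of $\pi$ are the points of $\bigcup_\omega\operatorname{supp}\pi_\omega$. Let $m^*(n,s,D,\nu)$ be the least $m$ such that every instance with polynomial latencies of degree at most $D$ has an optimal policy with at most $m$ atoms. Thus [1, Theorem 1] states that $m^*\le s\binom{D+n}{D+1}$.

### B. A Certificate of Optimality

Define
$$g_\omega(f)=\big(\ell_{\omega,j}(f_j)-\ell_{\omega,n}(f_n)\big)_{j\in[n-1]},\qquad G_\omega(f)=f\,g_\omega(f)^T\in\mathbb R^{n\times(n-1)}.$$
Viewed as bilinear forms in $(f,\ell)$, the entries of $G$ are a basis of the space $\{\ell^TNf:\mathbf 1^TN=0\}$. So are the forms $f_i(\ell_i-\ell_j)$, $i\ne j$. In particular, for $\nu=1$, all constraints (2a) hold with equality if and only if $\mathbb E[G_\omega(f)]=0$.

Given multipliers $\lambda_{ij}\ge0$ for $i\ne j$, define $M$ by $M_{ji}=-\lambda_{ij}$ and $M_{ii}=1+\sum_{j\ne i}\lambda_{ij}$. Then $\mathbf 1^TM=\mathbf 1^T$. The Lagrangian in state $\omega$ is
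$$L_\omega(f)=\ell_\omega(f)^TMf=f^T\ell_\omega(f)+\sum_{i\ne j}\lambda_{ij}f_i\big(\ell_{\omega,i}(f_i)-\ell_{\omega,j}(f_j)\big).$$
Let $Z_\omega$ be its set of minimizers over $\mathcal P(1)$.

**Lemma 1.** *Let $\nu=1$. Suppose that some feasible policy is supported in $Z_\omega$ in every state $\omega$, and satisfies (2a) with equality whenever $\lambda_{ij}>0$. Then the optimal policies are exactly the feasible policies with these two properties.*

*Proof.* Every feasible policy satisfies $J\ge\mathbb E[L_\omega(f)]\ge\sum_\omega\mu_0(\omega)\min L_\omega$. The two properties are the conditions for equality. ∎

## III. The Number of Atoms in an Optimal Private Signaling Policy

### A. The Exact Worst Case

We begin with the upper bound.

**Theorem 1.** *For every $\nu\in[0,1]$, problem (3) has an optimal solution with*
$$\sum_\omega|\operatorname{supp}\pi_\omega|\le s+n(n-1).$$

Our main result is that no atom can be spared.

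**Theorem 2.** *Let $n\ge2$, $s\ge2$ and $\nu\in(0,1]$, and let $\mu_0$ be any prior of full support. There are strictly increasing polynomial latencies of degree at most $3$ for which every optimal policy has exactly $s+n(n-1)$ atoms. Consequently,*
$$m^*(n,s,D,\nu)=s+n(n-1)\qquad\text{for all }D\ge3.$$

**Remark 1.**

(i) The proof of Theorem 1 uses only continuity of the latencies. It implies that the planner needs to randomize in at most $n(n-1)$ states, however many states there are.

(ii) For $s\ge2$, the bound is strictly smaller than those of [1] and [4]. For five BPR links, ten states and $\nu=1$, those bounds are $1260$ and $260$. Theorem 1 gives $30$, and Theorem 3 below shows that $30$ can be necessary.

(iii) The excluded cases are degenerate. If $\nu=0$, there is only one policy. If $s=1$, recommendations cannot improve on a Wardrop flow [4, Proposition 4].

### B. Affine and BPR Latency Functions

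The cubics in Theorem 2 are not convex. With enough states, the standard latency functions also attain the bound.

**Theorem 3.** *Let $\nu=1$, let $\mu_0$ be any prior of full support, and suppose that either*

*(i) $D\ge2$, $n\ge2$ and $s\ge2n$; or*

*(ii) $D=1$, $n\ge3$ and $s\ge3n$.*

*There are latencies of the form (1), with positive coefficients, for which every optimal policy has at least $s+n(n-1)$ atoms. Hence $m^*(n,s,D,1)=s+n(n-1)$.*

For affine latencies, quadratic growth in $n$ already occurs with three states.

**Proposition 1.** *Let $\nu=1$, $n\ge3$ and $s\ge3$. For every prior of full support, there are non-decreasing affine latencies for which the optimal policy is unique and has $s-1+\lfloor n^2/4\rfloor$ atoms.*

**Remark 2.**

(i) Diagonal policies have at most $s$ atoms, and they are optimal for $(n,D)=(2,1)$ by [1, Section III-B]. By Theorem 3, this is the only pair with $n\ge2$ and $D\ge1$ for which they are always optimal.

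(ii) Theorem 1 and Proposition 1 give $m^*(n,s,D,1)=s+\Theta(n^2)$, uniformly over $n,s\ge3$ and $D\ge1$.

## IV. Extension to Non-Parallel Networks and Public Signaling Policies

Consider a connected network $(V,E)$ with one origin-destination pair and $n$ routes. Flows are now indexed by routes, and $\ell_\omega(f)$ in (2) and (3) is the vector of route latencies. Let $r$ be the dimension of the span of the differences between the incidence vectors of the routes. These differences are circulations, so $r\le\min\{n-1,|E|-|V|+1\}$.

A *public* policy sends one message $k$ from a finite set to all participants, with probability $\pi(k|\omega)$. It induces flows $x^{(k)}\in\mathcal P(\nu)$ and $y\in\mathcal P(1-\nu)$. These must satisfy (2b), and must satisfy (2a) conditionally on each message. A bound on the number of messages was left open in [1]. The argument for Theorem 1 supplies one.

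**Proposition 2.** *For every $\nu\in[0,1]$, some optimal private policy has at most $s+nr$ atoms. Moreover, the least cost over all public policies and their induced flows is attained with at most $s+r$ messages.*

## V. Conclusion and Future Work

On parallel networks, $s+n(n-1)$ atoms suffice for optimal private signaling. For degree at least three, $s\ge2$ and $\nu>0$, this is the exact number needed by the polynomial formulation of [1].

Some questions remain. For $D\le2$, our lower bounds determine $m^*$ only under the hypotheses of Theorem 3. We do not claim that Proposition 2 is sharp for every network, or for public policies. Finally, our lower bounds concern exact optimality, and it would be useful to know how much cost is lost with fewer atoms.

## Appendix

In the lower bound constructions we allow negative latencies and give every state weight one. Thus $\mathbb E$ stands there for $\sum_\omega\mathbb E_{\pi_\omega}$, and Lemma 1 applies unchanged. To obtain an instance with prior $\mu_0$ that satisfies Assumption 1, replace $\ell_{\omega,i}$ by $(\ell_{\omega,i}+C)/\mu_0(\omega)$ with $C$ large. This preserves the constraints and adds $sC$ to the cost.

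For $0<c<1/n$ and $\sigma=1-nc$, the constant multipliers $\lambda_{ij}=c/\sigma$ give
$$M=M_c:=\frac{I-c\mathbf 1\mathbf 1^T}{\sigma},\qquad L_\omega(f)=\frac1\sigma\sum_j(f_j-c)\,\ell_{\omega,j}(f_j)\quad\text{when }\mathbf 1^Tf=1. \tag{4}$$
Lemmas 2 and 3, and the notion of a *regular* point, are in Appendix E.

### A. Proofs of Theorem 1 and Proposition 2

The case $\nu=0$ is trivial. Let $\nu>0$, let $(\pi,y)$ be optimal, and keep $y$ fixed. Put $W=\mathbb E[x\,g_\omega(x+y)^T]$. With the convention $W_{in}=0$, constraint (2a) reads $W_{ii}\le W_{ij}$. Constraint (2b) depends only on $\mathbb E[g_\omega(x+y)]=W^T\mathbf 1/\nu$. Hence every policy with the same $W$ is feasible together with $y$.

Let
$$\phi_\omega(x)=\big(x\,g_\omega(x+y)^T,\ (x+y)^T\ell_\omega(x+y)\big).$$
The mean of $\phi_\omega$ under $\pi_\omega$ lies in the convex hull of the compact set $\phi_\omega(\mathcal P(\nu))$. We may therefore assume that each $\pi_\omega$ has finite support.

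Now minimize the cost over non-negative weights on these supports, subject to $s$ normalizations and the $n(n-1)$ equations that fix $W$. This linear program is feasible and bounded. A basic optimal solution has at most $s+n(n-1)$ positive weights, which proves Theorem 1.

In a general network, $g_\omega(f)$ lies in a fixed subspace of dimension $r$. So $nr$ equations fix $W$, and the bound becomes $s+nr$.

For a public policy, keep the induced flows fixed and replace $\pi(k|\omega)$ by $t_k\pi(k|\omega)$, with $t_k\ge0$. This preserves (2a) conditionally on each message. Impose the $s$ normalizations and $r$ equations that fix $\mathbb E[g_\omega(f)]$, and hence preserve (2b). The cost is linear in $t$ and non-negative, and $t=\mathbf 1$ is feasible. A basic optimal solution uses at most $s+r$ messages and costs no more than the original policy. The minimum over policies with $s+r$ messages is attained by compactness. ∎

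### B. Proof of Theorem 2

Let $k=n-1$ and $\mathcal B=\{b\in\{0,1\}^k:\mathbf 1^Tb\le2\}$, so that $2|\mathcal B|=n(n-1)+2$. States $1$ and $2$ will each have one atom for every $b\in\mathcal B$. Every other state will have a single atom. In Steps 1–4, $\omega\in\{1,2\}$ and $i,j\in[k]$.

*Step 1: A distribution on $\mathcal B$.* Let
$$a=\frac1{2n},\qquad v=a(1-a),\qquad\rho_j=10^{-j},\qquad Y_{ij}=\frac{2\rho_i\rho_j}{\rho_i^2+\rho_j^2}.$$
Then $Y_{ii}=1$ and $\sum_{j\ne i}Y_{ij}<4/9$. Define
$$P(e_i+e_j)=a^2+vY_{ij}\quad(i\ne j),\qquad P(e_i)=a-\sum_{j\ne i}P(e_i+e_j),$$
and give the remaining mass to $0$. All weights are positive, since $P(e_i)\ge a(1-ka-4/9)>0$ and $P(0)\ge1-ka$. Under $P$, each $b_i$ has mean $a$, and $\operatorname{Cov}(b_i,b_j)=vY_{ij}$ for all $i,j$.

*Step 2: A limiting configuration.* Let $\tau>0$, and put $\delta_{1j}=\rho_j$, $\delta_{2j}=1/\rho_j$ and $\gamma_1=-\gamma_2=2v/\tau$. For $b\in\{0,1\}^k$, define
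$$u_{\omega j}(b)=\bar u_{\omega j}+\delta_{\omega j}(b_j-a),\qquad \hat g_{\omega j}(b)=Q_j\Big(\gamma_\omega+\frac{b_j-a}{\delta_{\omega j}}\Big),$$
where
$$\bar u_{\omega j}=\delta_{\omega j}^2\big(1/Q_j-\gamma_\omega\big)-(1-2a)\delta_{\omega j},$$
and $Q_j$ is determined by $\bar u_{2j}-\bar u_{1j}=\tau$. The $u_{\omega j}$ will be rescaled flows, and the $\hat g_{\omega j}$ will be latency differences.

The equation for $Q_j$ is linear in $1/Q_j$. It gives $1/Q_j=\tau/(\rho_j^{-2}-\rho_j^2)+O(1)$ as $\tau\to\infty$, so $Q_j\to0^+$ and $\bar u_{\omega j}\to\infty$. Let $p_{\omega j}<q_{\omega j}$ be the two values of $u_{\omega j}$. Fix $\tau$ so large that
$$Q_j>0,\qquad \hat g_{\omega j}<1,\qquad 0<p_{\omega j}<q_{\omega j}<2p_{\omega j},\qquad q_{1j}<p_{2j}.$$
Let $\Gamma_\omega(b)=\binom{1}{u_\omega(b)}\hat g_\omega(b)^T\in\mathbb R^{n\times k}$, with rows indexed by $0,\dots,k$. We need three properties.

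**(P1)** *The product $u_{\omega j}(b)(1-\hat g_{\omega j}(b))$ is a constant $\kappa_{\omega j}>0$.*

Expand it using $(b_j-a)^2=(1-2a)(b_j-a)+v$. With indices suppressed, the coefficient of $b_j-a$ is $\delta(1-Q\gamma)-Q\bar u/\delta-Q(1-2a)$. This is zero by the definition of $\bar u$.

**(P2)** $\sum_\omega\sum_{b\in\mathcal B}P(b)\Gamma_\omega(b)=0$.

Entry $(0,j)$ is $Q_j(\gamma_1+\gamma_2)=0$. Entry $(i,j)$ is
$$(\bar u_{1i}-\bar u_{2i})Q_j\gamma_1+vY_{ij}Q_j\Big(\frac{\rho_i}{\rho_j}+\frac{\rho_j}{\rho_i}\Big)=-2vQ_j+2vQ_j=0.$$

**(P3)** *The $nk$ matrices $\Gamma_\omega(b)-\Gamma_\omega(0)$, for $\omega\in\{1,2\}$ and $b\in\mathcal B\setminus\{0\}$, form a basis of $\mathbb R^{n\times k}$.*

Suppose that $N$ is orthogonal to all of them. On $\{0,1\}^k$, the function $N\cdot\Gamma_\omega(b)$ is a multilinear polynomial of degree at most two. Such a polynomial is determined by its values on $\mathcal B$, so this one is constant. For $i\ne j$, the coefficients of $b_ib_j$ in the two states give
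$$N_{ij}Q_j\frac{\rho_i}{\rho_j}+N_{ji}Q_i\frac{\rho_j}{\rho_i}=0,\qquad N_{ij}Q_j\frac{\rho_j}{\rho_i}+N_{ji}Q_i\frac{\rho_i}{\rho_j}=0.$$
Since $\rho_i\ne\rho_j$, we get $N_{ij}=0$. By (P1), the polynomial now equals
$$\sum_j\big(N_{0j}\hat g_{\omega j}+N_{jj}(u_{\omega j}-\kappa_{\omega j})\big).$$
The coefficient of $b_j$ gives $N_{0j}Q_j+N_{jj}\delta_{\omega j}^2=0$ for both $\omega$. Since $\delta_{1j}\ne\delta_{2j}$, we conclude that $N=0$.

*Step 3: The latencies.* Writing $p,q,\kappa$ for $p_{\omega j},q_{\omega j},\kappa_{\omega j}$, define the cubic polynomial
$$\psi_{\omega j}(t)=\frac{\kappa}{p^2q^2}\cdot\frac{(t-p)^2(t-q)^2-p^2q^2}{t}.$$
Its derivative is a positive multiple of $3t^2-4(p+q)t+p^2+4pq+q^2$. The discriminant $4(p^2-4pq+q^2)$ is negative because $p<q<2p$. So $\psi_{\omega j}$ is strictly increasing on $\mathbb R$. By (P1), $\psi_{\omega j}(u_{\omega j}(b))=\hat g_{\omega j}(b)-1$.

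Let $c=(1-\nu/2)/n$ and $\sigma=1-nc$. For a small $\eta>0$, set
$$u_j=\frac{f_j-c}{\eta\sigma},\qquad \xi=1-\frac{f_n-c}{\sigma},$$
$$\ell_{\omega,j}(f_j)=\psi_{\omega j}(u_j),\qquad\ell_{\omega,n}(f_n)=-(1+\xi+\xi^2+\xi^3).$$
All these latencies are strictly increasing cubics.

The vector $u\in\mathbb R^k$ parametrizes the hyperplane $\mathbf 1^Tf=1$. On this hyperplane $\xi=\eta S$, where $S=\sum_ju_j$. Let $\Gamma^\eta_\omega(u)=\binom1u g_\omega(f)^T$. This is polynomial in $(u,\eta)$, has degree at most four in $u$, and satisfies $\Gamma^0_\omega(u_\omega(b))=\Gamma_\omega(b)$.

We have $\eta\binom1u=T_\eta f$, where the rows of $T_\eta$ are $\eta\mathbf 1^T$ and $(e_j-c\mathbf 1)^T/\sigma$. This matrix is invertible for $\eta>0$ and bounded as $\eta\to0$. Thus $\eta\Gamma_\omega^\eta=T_\eta G_\omega$.

By Section II-B, adding $\eta N\cdot\Gamma^\eta_\omega$ to the Lagrangian (4) therefore amounts to changing every multiplier by $O(\|N\|)$, in the same way for both states. Since $(1-\xi)\ell_{\omega,n}=\xi^4-1$, the resulting Lagrangian is $L_\omega=\eta H_\omega-1$, where
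$$H_\omega(u)=\sum_ju_j\psi_{\omega j}(u_j)+\eta^3S^4+N\cdot\Gamma_\omega^\eta(u).$$

*Step 4: The choice of $N$.* At $(N,\eta)=(0,0)$, the quartic $H_\omega$ has a positive definite leading form. Its global minimizers are the $2^k$ points $u_\omega(b)$, and its Hessian is positive definite at each of them.

For small $(N,\eta)$, the functions $H_\omega$ are uniformly coercive, so their global minimizers lie near these points. By the implicit function theorem, there is exactly one critical point near each $u_\omega(b)$, and it depends smoothly on $(N,\eta)$. The value of $H_\omega$ there is
$$h_\omega(b)=-\sum_j\kappa_{\omega j}+\eta^3S_\omega(b)^4+N\cdot\Gamma^\eta_\omega(u_\omega(b))+O\big((\eta^3+\|N\|)^2\big), \tag{5}$$
where $S_\omega(b)=\sum_ju_{\omega j}(b)$.

Consider the $nk$ equations $h_\omega(b)=h_\omega(0)$, for $\omega\in\{1,2\}$ and $b\in\mathcal B\setminus\{0\}$. By (P3), their Jacobian with respect to $N$ is invertible at $(0,0)$. Their residual at $N=0$ is $O(\eta^3)$. So they have a solution $N=O(\eta^3)$, which we adopt. The multipliers then tend to $c/\sigma$, and are positive for small $\eta$.

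It remains to exclude $b\notin\mathcal B$. The function $S_\omega(b)$ is affine in $b$, with positive coefficients and positive constant term. Let $R_\omega(b)$ be the part of degree at least three in the multilinear expansion of $S_\omega(b)^4$. It vanishes on $\mathcal B$ and is positive on the rest of $\{0,1\}^k$. By (5),
$$h_\omega(b)-h_\omega(0)=F_{\omega,\eta}(b)+\eta^3R_\omega(b)+O(\eta^4),$$
where $F_{\omega,\eta}$ is multilinear of degree at most two. The equations force $F_{\omega,\eta}=O(\eta^4)$ on $\mathcal B$, and hence on all of $\{0,1\}^k$. Thus $h_\omega(b)>h_\omega(0)$ for $b\notin\mathcal B$ and small $\eta$.

The global minimizers of $H_\omega$ are therefore the critical points indexed by $\mathcal B$. For small $\eta$ they satisfy $u>0$ and $\xi<1$, that is, $f>c\mathbf 1$. So they lie in $\mathcal P(1)$ and form $Z_\omega$. The sets $Z_1$ and $Z_2$ are disjoint because $q_{1j}<p_{2j}$.

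*Step 5: Full participation.* Fix distinct points $z^3,\dots,z^s>c\mathbf 1$ of $\mathcal P(1)$, independently of $\eta$. They are regular for $M_c$, and hence for our $M$ when $\eta$ is small. They also lie outside $Z_1\cup Z_2$, on which $f_1\to c$. For $\omega\ge3$, Lemma 2 gives strictly increasing affine latencies with $Z_\omega=\{z^\omega\}$ and $\ell_\omega(z^\omega)=0$.

For a policy supported in the sets $Z_\omega$, the condition $\mathbb E[G_\omega]=0$ is equivalent to $\sum_{\omega=1,2}\mathbb E_{\pi_\omega}[\Gamma^\eta_\omega]=0$. Together with the two normalizations, this is a square linear system in the weights on $Z_1$ and $Z_2$.

As $\eta\to0$, it tends to a system that is non-singular by (P3) and has the positive solution $(P,P)$ by (P2). For small $\eta$ it therefore has a unique solution, and this solution is positive. By Lemma 1, the problem with these latencies and full participation has a unique optimal policy $\pi^*$. It has $2|\mathcal B|+s-2=s+n(n-1)$ atoms.

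*Step 6: Participation rate $\nu$.* Let $(\pi,y)$ be feasible. Adding (2a) and (2b) shows that the conditional laws of $f=x+y$ form a feasible policy under full participation, with the same cost.

Conversely, let $f$ follow $\pi^*$, and put $y=(1-\nu)\mathbf 1/n$ and $x=f-y$. Then $x\ge0$, because $f>c\mathbf 1\ge y$. From $\mathbb E[fg_\omega^T]=0$ we get $\mathbb E[g_\omega]=0$, and then $\mathbb E[xg_\omega^T]=0$. So (2) holds.

The two problems thus have the same value. Under any optimal $(\pi,y)$, the flow $x+y$ must then follow $\pi^*$. Hence $\pi$ is a translate of $\pi^*$ and has $s+n(n-1)$ atoms. The formula for $m^*$ follows with Theorem 1. ∎

### C. Proof of Theorem 3

We verify the hypotheses of Lemma 3, with $s_1=n$ in case (i) and $s_1=2n$ in case (ii). Some of the latencies below are constant. The last assertion of the lemma lets us add a small positive multiple of $f_i^D$ to each of them.

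*Case (i).* Take $M=M_c$ with $c=1/(2n^2)$, and let
$$p=\frac{(D-1)c}{D},\qquad\alpha=\frac{p^D}{D-1},\qquad\chi(t)=t^D(t-c)+\alpha t.$$
The maximum of $t^{D-1}(c-t)$ over $t\ge0$ is $\alpha$, and it is attained only at $p$. So $\chi\ge0$ on $[0,\infty)$, with zeros exactly at $0$ and $p$. Also, $\chi''>0$ on $[p,\infty)$.

In state $j\in[n]$, give link $j$ latency $0$, and give each link $i\ne j$ latency $\alpha+f_i^D$. Then $\sigma L_j(f)=\sum_{i\ne j}(\chi(f_i)-c\alpha)$, so
$$Z_j=\{f\in\mathcal P(1):f_i\in\{0,p\}\text{ for all }i\ne j\}.$$
These sets are disjoint because $np<1$.

For hypothesis (a), compare the points $e_j$ and $f=e_j+p(e_i-e_j)$ of $Z_j$. With $\ell$ the latency vector of state $j$, we obtain
$$0=\ell(f)^TNf-\ell(e_j)^TNe_j=p^DN_{ij}+p\,\ell(f)^TN(e_i-e_j).$$
The entries of $\ell(f)$ are non-negative and sum to at most $np^D$. Hence $|N_{ij}|\le2np\|N\|$ for $i\ne j$. The columns of $N$ sum to zero, so $\|N\|\le2n^2p\|N\|$. Since $2n^2p<1$, we get $N=0$.

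For hypothesis (b), let $z>c\mathbf 1$ and $\theta>\max_iw_i$. Set
$$\ell_i(t)=w_i+a_i(t^D-z_i^D),\qquad a_i=\frac{\theta-w_i}{Dz_i^{D-1}(z_i-c)}>0.$$
The function $(t-c)\ell_i(t)-\theta t$ is stationary at $z_i$, and it differs from $a_i\chi$ by an affine function.

The tangent to $\chi$ at $z_i>p$ lies strictly below $\chi$ on $[p,\infty)\setminus\{z_i\}$. It has positive slope and is negative at $p$, so it also lies strictly below $\chi$ on $[0,p]$. Thus $z_i$ is the unique minimizer of $(t-c)\ell_i(t)-\theta t$ over $t\ge0$. Summing over $i$ gives $Z=\{z\}$.

*Case (ii).* Take $\lambda_{ij}=\epsilon i$ with $\epsilon>0$ small, so that $M=I+O(\epsilon)$. The point $\mathbf 1/n$ is regular, so Lemma 2 gives hypothesis (b).

Fix $j\in[n]$, and put $\rho_l=\sqrt{M_{jj}-M_{jl}}$. Then $\rho_j=0$. For $l\ne j$ we have $\rho_l=\sqrt{M_{jj}+\epsilon l}=1+O(\epsilon)$, and any two of these numbers differ by at least $\epsilon/3$.

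For each $h\in\{1/8,1/4\}$, introduce a state $(j,h)$ with
$$\ell(f)=f_je_j+M^{-T}\beta,\qquad\beta=\big((\rho_l-h)^2\big)_{l\in[n]}-M_{jj}e_j.$$
Writing $t=1-f_j$, we find $L(f)=\sum_lf_l(t\rho_l^2-2h\rho_l+h^2)$. This equals $h^2$ if $t=0$. Otherwise,
$$L(f)=\sum_{i\ne j}\frac{f_i}{t}(\rho_it-h)^2.$$
Since the $\rho_i$ are distinct, the minimizers are the $n-1$ points
$$z^i=e_j+\frac h{\rho_i}(e_i-e_j),\qquad i\ne j.$$
For small $\epsilon$, the $2n$ sets of minimizers are pairwise disjoint.

Let $N$ be as in hypothesis (a), and put $B=M^{-1}N$. Then $\mathbf 1^TB=0$ and $\ell^TNf=(M^T\ell)^TBf$. Suppose that $B\ne0$, and normalize so that $\|B\|=1$. The implied constants below depend only on $n$.

Up to a multiple of $\mathbf 1$,
$$M^T\ell(z^i)=-M_{jj}e_j+h\big(\rho_l^2/\rho_i-2\rho_l\big)_{l\in[n]}.$$
Up to terms that do not depend on $i$, it follows that $\ell(z^i)^TNz^i=hU_i/\rho_i+h^2V_i$, where
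$$U_i=M_{jj}(B_{jj}-B_{ji})+\sum_l\rho_l^2B_{lj},\qquad V_i=\sum_l\Big(\frac{\rho_l}{\rho_i}-1\Big)^2(B_{li}-B_{lj}).$$
This expression is independent of $i\ne j$ for both values of $h$. Hence $\gamma:=U_i/\rho_i$ and $V_i$ are both independent of $i$.

Since $n\ge3$, we can choose distinct $i,i'\ne j$. From $V_i=B_{ji}-B_{jj}+O(\epsilon^2)$ we get $B_{ji}-B_{ji'}=O(\epsilon^2)$. Therefore
$$\gamma(\rho_i-\rho_{i'})=U_i-U_{i'}=O(\epsilon^2),$$
and so $\gamma=O(\epsilon)$. On the other hand, $\mathbf 1^TB=0$ gives $U_i=-B_{ji}+O(\epsilon)$. Thus $B_{ji}=O(\epsilon)$ for all $i\ne j$.

This holds for every $j$, and the columns of $B$ sum to zero. So $\|B\|=O(\epsilon)$, a contradiction for small $\epsilon$. ∎

### D. Proof of Proposition 1

The atoms of state $1$ will correspond to the edges of a complete bipartite graph, the pattern behind the completely positive rank bound in [14]. Let $\mathcal I=[\lceil n/2\rceil]$ and $\mathcal J=[n]\setminus\mathcal I$. Throughout, $i,i'\in\mathcal I$ and $j,j'\in\mathcal J$.

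*State 1.* For small $\epsilon>0$, let $a_i=0$ and $a_j=\epsilon(2n^4-j^4)\in(0,1/2)$. Set $\lambda_{ij}=(i+j)^2/a_j-1$, and let all other multipliers be zero. Give link $l$ the latency $b_l+a_lf_l$, where
$$b_j=j^2-a_j,\qquad b_i=\frac{i^2+\sum_j\lambda_{ij}b_j}{1+\sum_j\lambda_{ij}}<b_n.$$
On $\mathcal P(1)$ we have
$$L_1(f)=\Big(\sum_iif_i-\sum_jjf_j\Big)^2+\sum_{i<i'}(i-i')^2f_if_{i'}+\sum_{j<j'}\big((j-j')^2-a_j-a_{j'}\big)f_jf_{j'}.$$
Indeed, both sides are quadratics with value $l^2$ at each $e_l$. Their quadratic parts take the same values $0$, $a_j+a_{j'}$ and $(i+j)^2$ at $e_i-e_{i'}$, $e_j-e_{j'}$ and $e_i-e_j$, respectively. These data determine a quadratic on the simplex.

Hence $Z_1$ consists of the $\lfloor n^2/4\rfloor$ points $z^{ij}=(je_i+ie_j)/(i+j)$. Give $z^{ij}$ probability proportional to $(i+j)^2/(ij)$. Then $\mathbb E_{\pi_1}[f_if_j]$ is a constant $\xi>0$. Put $\bar f_i=\mathbb E_{\pi_1}[f_i]=\xi\sum_j(i+j)/i$.

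*The other states.* Let $q_j=1+1/(2\epsilon j^2)$. For large $K$, define $u,v\in\mathbb R^n$ by
$$u_i=\bar f_i,\qquad u_j=K,\qquad v_i=\xi,\qquad v_j=Kq_j.$$
For $z\in\{u,v\}$, we have $(Mz)_i>0$, and $(Mz)_j\to\infty$ as $K\to\infty$. Moreover,
$$h^T\operatorname{diag}(Mz)^{-1}Mh\ \ge\ \sum_i\frac{h_i^2}{z_i}+\sum_j\frac{h_j^2-(\sum_i\lambda_{ij}h_i)^2}{2(Mz)_j},$$
which is positive definite for large $K$. So $z^2=u/\mathbf 1^Tu$ and $z^3=v/\mathbf 1^Tv$ are regular. They are distinct because $\bar f_1\ne\bar f_2$, and they lie outside $Z_1$ because they have full support.

Use Lemma 2 to define states $2$ and $3$ with these minimizers, and with $\ell_2(z^2)=-(\mathbf 1^Tu)b$ and $\ell_3(z^3)=-(\mathbf 1^Tv)a$. For any further states, use new, distinct regular points near $z^2$, with $w=0$.

*Feasibility.* For all $l\in[n]$, the resulting policy satisfies
$$\mathbb E[f_i\ell_{\omega,l}]=0,\qquad\mathbb E[f_j\ell_{\omega,l}]=\mathbb E_{\pi_1}[f_j\ell_{1,l}]-K(b_l+q_ja_l).$$
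So all constraints for recommendations in $\mathcal I$ hold with equality.

For $l\in\mathcal J$, we have $b_l+q_ja_l=l^2+(2n^4-l^4)/(2j^2)$, which is uniquely maximized at $l=j$. For $l\in\mathcal I$, we have $b_l+q_ja_l=b_l<b_n+q_ja_n$. Hence the constraints for recommendations in $\mathcal J$ hold when $K$ is large, and Lemma 1 applies.

*Uniqueness.* Another optimal policy can differ only in its weights on $Z_1$. Let $\Delta_i$ and $\Delta_{ij}$ be the resulting changes in $\mathbb E_{\pi_1}[f_i]$ and $\mathbb E_{\pi_1}[f_if_j]$. The form of $Z_1$ gives $\Delta_i=\sum_j\Delta_{ij}(i+j)/i$. Equality in (2a) gives $a_j\Delta_{ij}=(b_i-b_j)\Delta_i$. Thus
$$\Delta_i=T_i\Delta_i,\qquad T_i=\sum_j\frac{(i+j)(b_i-b_j)}{i\,a_j}.$$
If $|\mathcal J|=1$, then $T_i<0$. Otherwise, let $p_j=(i+j)^2/(2n^4-j^4)$ and $\bar b=\sum_jp_jj^2/\sum_jp_j$. As $\epsilon\to0$,
$$i\epsilon T_i\to\sum_j\frac{p_j(\bar b-j^2)}{i+j}.$$
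This limit is positive by Chebyshev's sum inequality, since $\bar b-j^2$ and $1/(i+j)$ are strictly decreasing in $j$ and the former has $p$-mean zero.

In both cases $T_i\ne1$ for small $\epsilon$. So all $\Delta_i$ and $\Delta_{ij}$ vanish, and the weights are unique. ∎

### E. Technical Results

Call $z\in\mathcal P(1)$ *regular* for $M$ if $Mz>0$ and
$$h^T\operatorname{diag}(Mz)^{-1}Mh>0\quad\text{for all }h\ne0\text{ with }\mathbf 1^Th=0.$$
This is an open condition on $(z,M)$. Every $z>c\mathbf 1$ is regular for $M_c$, because $M_ch=h/\sigma$ for such $h$. Likewise, every $z>0$ is regular for $I$.

**Lemma 2.** *Let $z$ be regular for $M$, and let $w\in\mathbb R^n$. There are strictly increasing affine latencies with $\ell(z)=w$ whose Lagrangian has $z$ as its only minimizer over $\mathcal P(1)$.*

*Proof.* Let $\ell(f)=w+A(f-z)$, where $A$ is diagonal with $A_{jj}=(\theta-(M^Tw)_j)/(Mz)_j$. Then $M^Tw+AMz=\theta\mathbf 1$. Hence $L(z+h)-L(z)=h^TAMh$ whenever $\mathbf 1^Th=0$. As $\theta\to\infty$, we have $A/\theta\to\operatorname{diag}(Mz)^{-1}$. So any large $\theta$ works. ∎

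**Lemma 3.** *Let $\nu=1$, and let all multipliers be positive. Suppose that $s_1$ states are given whose sets $Z_\omega$ are finite and pairwise disjoint. Assume the following.*

*(a) If $\mathbf 1^TN=0$ and $\ell_\omega(f)^TNf$ is constant on each $Z_\omega$, then $N=0$.*

*(b) For every $z$ in some non-empty relatively open set $O\subseteq\mathcal P(1)$ and every $w\in\mathbb R^n$, there are non-decreasing latencies of the form (1) with $\ell(z)=w$ and $Z=\{z\}$.*

*Then, for each $s\ge s_1+n$, one can add $s-s_1$ states as in (b) so that every optimal policy has at least $s+n(n-1)$ atoms. This conclusion persists under all sufficiently small uniform perturbations of the latencies.*

*Proof.* By (a) and Section II-B, the Minkowski sum $\mathcal K=\sum_\omega\operatorname{conv}G_\omega(Z_\omega)$ has full dimension $n(n-1)$.

Consider non-empty subsets $T_\omega\subseteq Z_\omega$ with $\sum_\omega|T_\omega|<s_1+n(n-1)$. The corresponding sum $\sum_\omega\operatorname{conv}G_\omega(T_\omega)$ has dimension at most $\sum_\omega(|T_\omega|-1)<n(n-1)$. There are finitely many such sums, so some interior point $W$ of $\mathcal K$ lies in none of them.

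Choose distinct points $z^1,\dots,z^{s-s_1}\in O\setminus\bigcup_\omega Z_\omega$ that span $\mathbb R^n$. Choose $w^l\in\mathbb R^{n-1}$ with $\sum_lz^l(w^l)^T=-W$. For each $l$, add a state with minimizer $z^l$ and latency vector $(w^l,0)$ at $z^l$.

By Lemma 1, the optimal policies are those that use $z^l$ in the new states, and represent $W$ by weights on the sets $Z_\omega$ in the old states. By the choice of $W$, each has at least $s_1+n(n-1)+(s-s_1)$ atoms.

For the last assertion, note that the interior point $W$ has a representation with all weights positive. The affine map from normalized weights to $\mathbb E[G_\omega]$ has full rank. After a small perturbation of the latencies, a small change of these weights therefore restores $\mathbb E[G_\omega]=0$. So the upper limit of the perturbed optimal values is at most the original optimal value.

Suppose that perturbations tending to zero had optimal policies with fewer than $s+n(n-1)$ atoms. Along a subsequence, their atoms and weights would converge. The limit would be feasible and optimal for the original instance, with fewer than $s+n(n-1)$ atoms. This is a contradiction. ∎
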